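# Compatible and exactly minimax priors for high-dimensional Gaussian DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract:** A prior for a Gaussian Directed Acyclic Graph (DAG) model is asked to do two jobs. For model selection it must be proper and give Markov equivalent DAGs the same marginal likelihood. For prediction it should have small risk. We compute the exact minimax Kullback–Leibler risk of every Gaussian DAG model, and show that no proper prior with independent node parameters attains it. In particular, the compatible DAG-Wishart prior of Peluso and Consonni has infinite maximum risk. We then prove that the two jobs can be reconciled. For every DAG on $p\ge5$ vertices and every sample size $n$ exceeding the largest in-degree, the compatible DAG-Wishart has a canonical correction which is proper, compatible, admissible and exactly minimax. For the prediction of one observation, the correction moves the prior by at most $C\exp\{-c(p/n^2)^{1/3}\}$ in total variation, with absolute constants. In high dimensions exact minimaxity is therefore available at a vanishing cost in Bayes risk, and with a vanishing expected change in the posterior over graphs.

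**MSC2020 subject classifications:** Primary 62C20, 62F15; secondary 62H22.

**Keywords and phrases:** DAG-Wishart prior, Markov equivalence, predictive density, proper Bayes minimax rule.

## 1. Introduction

Directed Acyclic Graphs (DAGs) describe the dependence among many variables through a collection of small regressions (Lauritzen, 1996). When the graph is sparse, a Gaussian DAG model can be fitted from far fewer observations than there are variables. A Bayesian analysis typically uses one prior both to compare graphs and to predict under the selected graph.

These uses pull in different directions. Priors with several shape hyperparameters were developed to improve estimation and prediction (Rajaratnam, Massam and Carvalho, 2008; Ben-David et al., 2015). Model selection calls for *compatibility*, meaning equal marginal likelihoods for Markov equivalent DAGs (Geiger and Heckerman, 2002). Peluso and Consonni (2020) showed that freely chosen DAG-Wishart shapes violate compatibility, and restored it by tying all shapes to one number. Selection consistency has been studied by Cao, Khare and Ghosh (2019) and Zhou and Chang (2023). We ask instead whether a prior fit for model selection must give up predictive optimality.

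Our benchmark is exact, finite-sample minimaxity under Kullback–Leibler loss. Liang and Barron (2004) proved that improper invariant priors attain it in location, scale and regression problems. For a normal mean, proper priors attain it in five or more dimensions (Liang, 2002; George, Liang and Xu, 2006). This parallels the estimation theorem of Strawderman (1971), recently extended by Bhagwat, Strawderman and George (2026). For an unrestricted covariance matrix, Tsukuma and Kubokawa (2012) constructed least favourable sequences for estimation, and Komaki (2009) found an orthogonally invariant prior with a minimax predictive density in dimension two. All these models are homogeneous under a group. By contrast, the triangular matrices with the zero pattern of a DAG form a group only when the DAG is transitive. We know of no published proper Bayes minimax result for general DAG models.

We obtain three results. The first is the exact minimax risk of every Gaussian DAG model, with a proof that the natural compatible constructions miss it. The second is a proper, compatible and exactly minimax prior for every DAG with at least five vertices, including the case $p>n$. The third shows that in high dimensions this prior is extremely close to the compatible DAG-Wishart, uniformly over graphs.

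The construction follows the restricted Bayes principle of Hodges and Lehmann (1952); see also Kempthorne (1988). That principle adds a least favourable measure to a given prior, and our task is to bound the mass of this measure. To do so we combine the energy viewpoint of Brown (1971) with weighted estimates in the style of Agmon (1982). That the Stein effect can make minimaxity cheap for a Bayesian was observed for normal means by Berger (1982).

Section 2 sets up the problem. Section 3 begins with an example and then states the results. Section 4 draws the consequences for model selection, and Section 5 discusses limitations. The main proofs are in the Appendix.

## 2. DAG-Wishart priors and predictive risk

Let $\mathcal D$ be a DAG on $\{1,\dots,p\}$, numbered so that parents precede children. Write $pa_i$ for the parent set of $i$, $v_i=|pa_i|$, and $[\mathcal D]$ for the Markov equivalence class. The zero-mean Gaussian DAG model is

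$$y_i\mid y_1,\dots,y_{i-1}\sim N(\beta_i^\top y_{pa_i},\,e^{t_i}),\qquad i=1,\dots,p.$$

The parameter $\theta=(t_i,\beta_i)_i$ ranges over a Euclidean space $\Theta$. In Cholesky notation, $D_{ii}=e^{t_i}$ and $L_{pa_i\times i}=-\beta_i$. The map from $\theta$ to the covariance matrix $\Sigma$ is one-to-one, so we also regard priors as measures on $\Sigma$.

The DAG-Wishart prior with matrix $U$ and shapes $a_1,\dots,a_p$ is proportional to

$$\exp\{-\tfrac12\mathrm{tr}(\Sigma^{-1}U)\}\prod_i e^{-(a_i-2)t_i/2}\,d\theta. \tag{1}$$

The *compatible DAG-Wishart* $\pi^c_{\mathcal D}$ has $U$ positive definite and $a_i=a-p+2v_i+3$, where we take $a\ge p$. Under it the node parameters $(t_i,\beta_i)$ are independent, and

$$U_{i|pa_i}\,e^{-t_i}\sim\chi^2_{a-p+1+v_i}, \tag{2}$$

where $U_{i|pa_i}$ is a Schur complement. Equivalent DAGs receive equal marginal likelihoods at every sample size (Peluso and Consonni, 2020, Section 3.3). Since $\Sigma$ is the limit of the sample covariance, $\pi^c_{\mathcal D}$ depends only on $[\mathcal D]$ as a law on $\Sigma$.

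Throughout, $n>\max_i v_i$, $m\ge1$ and $N=n+m$. The $N\times p$ matrix $X$ has independent rows from the model. Its first $n$ rows $Y$ are observed, and its last $m$ rows $Z$ are to be predicted. With $f_\theta$ the sampling density, a rule $q(Z\mid Y)$ has risk

$$R(\theta,q)=E_\theta\log\{f_\theta(Z)/q(Z\mid Y)\}.$$

For a measure $\mu$ put $f_\mu=\int f_\theta\,d\mu$ and $q_\mu=f_\mu(X)/f_\mu(Y)$. If $\mu$ is finite, $q_\mu$ minimizes $\int R(\theta,q)\,d\mu$ (Aitchison, 1975). We call $\mu$ *minimax* if $q_\mu$ minimizes $\sup_\theta R(\theta,q)$, and *admissible* if no rule dominates $q_\mu$.

The *flat prior* $\pi^0_{\mathcal D}=d\theta$ is the case $U=0$, $a_i=2$ of (1). Its marginal density for a sample of size $k\ge n$ is

$$f_0=\prod_i\Gamma\Big(\frac{k-v_i}2\Big)\,|S_{pa_i}|^{-1/2}\,(\pi\,\mathrm{RSS}_{i,k})^{-(k-v_i)/2}. \tag{3}$$

Here $S$ is the matrix of sums of squares and products, and $\mathrm{RSS}_{i,k}=S_{i|pa_i}$. We write $q_0$ for the corresponding rule.

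## 3. Minimax priors for DAG models

### 3.1. An example with two vertices

Let $\mathcal D_1$ be $A\leftarrow B$ and $\mathcal D_2$ be $A\to B$. Each flat prior is a right Haar measure, and is minimax for the bivariate normal model. By (3), however, the ratio of their marginal densities is $S_{AA}/S_{BB}$. The two priors favour one direction of the edge according to the units of measurement.

There are two obvious repairs. One may use the compatible shapes, or average the two flat priors. Both destroy minimaxity, as we now show for all DAGs. The poor behaviour of the averaged prior in the bivariate case was noticed by Sun and Berger (2007).

### 3.2. The minimax risk and the cost of compatibility

With $\psi$ the digamma function, define

$$\kappa_k(v)=\frac{k-v}2\,\psi\Big(\frac{k-v}2\Big)-\log\Gamma\Big(\frac{k-v}2\Big)-\frac k2+\frac12\sum_{l=0}^{v-1}\psi\Big(\frac{k-l}2\Big).$$

**Proposition 3.1.** *For every DAG, the flat prior is minimax, with constant risk*

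$$r=\sum_i r_i,\qquad r_i=\kappa_N(v_i)-\kappa_n(v_i).$$

**Proposition 3.2.**

*i) No proper prior with independent node parameters is minimax. Every proper DAG-Wishart prior has infinite maximum risk.*

*ii) Among the priors (1) with $U=0$ and a proper posterior, only the flat prior is minimax. Hence shapes $a_i=2v_i+\text{const}$ are not minimax if $\mathcal D$ has an edge.*

*iii) A mixture with positive weights of the flat priors of two or more distinct DAGs in $[\mathcal D]$ has risk strictly greater than $r$ at every $\theta$.*

Part i) covers every proper prior built by the method of Geiger and Heckerman (2002). Part iii) says that averaging over equivalent DAGs is uniformly worse than choosing any one of them.

### 3.3. A proper, compatible and minimax prior

**Definition 3.3.** A *minimax correction* of a proper prior $\pi$ is a proper minimax prior $\pi^*$ such that $q_{\pi^*}$ minimizes $\int R(\theta,q)\,d\pi$ among all minimax rules $q$.

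We write $|\nu|$ for the total mass of a measure $\nu$.

**Theorem 3.4.** *Let $\mathcal D$ be any DAG with $p\ge5$ vertices, and let $n>\max_iv_i$ and $m\ge1$. Every proper prior $\pi$ with $\int|t|^4d\pi<\infty$ has a unique minimax correction. It is admissible, and has the form*

$$\pi^*=\frac{\pi+\nu}{1+|\nu|} \tag{4}$$

*for a finite measure $\nu\ge0$. The corrections $\pi^*_{\mathcal D}$ of the priors $\pi^c_{\mathcal D}$ are compatible.*

The proof shows where the number five comes from. If the added mass were unbounded, a certain weighted energy would asymptotically be at most 8. An uncertainty inequality forces the same energy to be nearly $p^2/2$ or more.

### 3.4. The correction in high dimensions

The size of the correction is controlled by

$$\lambda=\frac{p\,m}{n(n+m)}.$$

This is of order $p/n^2$ when $m=1$, and of order $p/n$ when $m\ge n$.

**Theorem 3.5.** *There are absolute constants $c,C>0$ with the following property. For every DAG, every $n>\max_iv_i$ and $m\ge1$ with $\lambda\ge C$, every positive definite $U$ and every $a\ge p$, the correction (4) of $\pi^c_{\mathcal D}$ can be written with*

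$$|\nu|\le\delta_\lambda:=\exp(-c\lambda^{1/3}).$$

*In particular, $\|\pi^*_{\mathcal D}-\pi^c_{\mathcal D}\|_{TV}\le\delta_\lambda$.*

No condition is placed on out-degrees, eigenvalues or signal strength. A perturbation of mass at most $\delta_\lambda$ lowers the maximum risk from infinity to exactly $r$.

## 4. Consequences for model selection

Consider DAGs with in-degrees below $n$, and assume $\lambda\ge C$. Superscripts $c$ and $*$ refer to the compatible DAG-Wishart priors and their corrections.

**Corollary 4.1.**

*i) The $\pi^c_{\mathcal D}$-Bayes risk of the corrected rule exceeds the optimal one by at most $\delta_\lambda$.*

*ii) If $\mathcal D\in[\mathcal D_0]$, then $BF^*_{\mathcal D,\mathcal D_0}=1$. For any $\mathcal D$ and $\mathcal D_0$,*

$$BF^*_{\mathcal D,\mathcal D_0}\le(1+\delta_\lambda)(BF^c_{\mathcal D,\mathcal D_0}+\Delta),$$

*where $\Delta\ge0$ has mean at most $\delta_\lambda$ under the prior predictive law of $\pi^c_{\mathcal D_0}$.*

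*iii) Fix any prior on DAGs. Under the resulting compatible DAG-Wishart prior predictive law, the two posteriors on DAGs have expected total variation distance at most $2\delta_\lambda$.*

*Proof.* Put $Q=f_\nu/f_{\pi^c}$. The excess Bayes risk is

$$E\log\{1+Q(Y)\}-E\log\{1+Q(X)\}\le EQ(Y)=|\nu|.$$

For ii), use compatibility and (4), with $\Delta=f_{\nu_{\mathcal D}}/f_{\pi^c_{\mathcal D_0}}$. For iii), the two joint laws of $(\mathcal D,Y)$ are within $\delta_\lambda$ in total variation, and so are their $Y$-marginals. The triangle inequality gives the claim. □

Thus, when $\lambda\to\infty$, Bayes factor consistency and posterior concentration under these prior predictive laws pass from the compatible DAG-Wishart to its correction. In the sense of iii), the usual closed-form scores approximate the graph posterior of an exactly minimax family of priors.

## 5. Discussion

Compatibility and propriety do not preclude exact minimaxity. What must be given up is independence across nodes, and in high dimensions a very small departure from it suffices.

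The results have limits. The correction depends on $n$ and $m$, and is obtained from convex programs rather than in closed form. Minimaxity holds within each DAG model, not over their union. The probabilistic statements in Corollary 4.1 average over the prior, and are not guarantees at a fixed parameter. We do not settle $p\le4$, and do not claim that the rate in Theorem 3.5 is optimal. It would be useful to find, for general DAGs, one proper prior that is minimax at all sample sizes.

## Appendix

### A.1. Preliminaries

The *gain* of a rule is $G_q(\theta)=r-R(\theta,q)\le r$, and we write $G_\mu=G_{q_\mu}$. We verify in A.2 that $G_{q_0}=0$. Hence, for a finite measure $\mu$,

$$\mathcal E(\mu):=\sup_q\int G_q\,d\mu=\int G_\mu\,d\mu=\int f_\mu(X)\log\frac{q_\mu}{q_0}\,dX\in[0,r|\mu|]. \tag{5}$$

We repeatedly use the following fact.

(S) A function of $X$ that is symmetric in the rows and a.e. equal to a function of $Y$ is a.e. constant. Indeed it does not depend on the last row, and hence on any row.

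Fix a centre $t^0\in\mathbb R^p$, and put

$$w_i^2=\psi'\Big(\frac{n-v_i}2\Big)-\psi'\Big(\frac{N-v_i}2\Big),\qquad \tau_{i,k}=\log\mathrm{RSS}_{i,k}-E\log\chi^2_{k-v_i},$$

$$x_i=\frac{t_i-t_i^0}{w_i},\qquad T_i=\frac{\tau_{i,n}-t^0_i}{w_i},\qquad T_i'=\frac{\tau_{i,N}-t^0_i}{w_i}.$$

Define $\xi=T'-T$, $\zeta=x-T'$ and $\eta=x-T=\xi+\zeta$.

**Lemma A.1.** *The $2p$ variables $\xi_i,\zeta_i$ are independent and centred, with laws free of $\theta$, and $E\xi_i^2=1$. The vector $\xi$ has this same law when $Z\sim q_0(\cdot\mid Y)$. Moreover,*

$$w_i^2\ge\frac{2m}{nN},\qquad E|\eta|^2\le\frac{3pN}m,\qquad E|\eta|^4\le9(E|\eta|^2)^2,$$

$$\Lambda(h):=\log Ee^{\langle h,\xi\rangle}\le\frac{|h|^2}{2(1-2|h|_\infty)}\quad\text{for }|h|_\infty<\tfrac12. \tag{6}$$

*Proof.* Given the earlier columns of $X$, the variables $e^{-t_i}\mathrm{RSS}_{i,n}$ and $e^{-t_i}(\mathrm{RSS}_{i,N}-\mathrm{RSS}_{i,n})$ are independent $\chi^2_{n-v_i}$ and $\chi^2_m$. So $\mathrm{RSS}_{i,n}/\mathrm{RSS}_{i,N}$ is Beta$(\alpha,\gamma)$, with $\alpha=(n-v_i)/2$ and $\gamma=m/2$, and is independent of $\mathrm{RSS}_{i,N}$.

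Now draw $\theta$ from the flat posterior and then $Z$ from $f_\theta$. Given $Y$ and the earlier columns of $Z$, we again have $e^{-t_i}\mathrm{RSS}_{i,n}\sim\chi^2_{n-v_i}$. Given also $t_i$, the least squares prediction error $u$ for $Z_i$ is $N(0,e^{t_i}P)$, where $P=I+Z_{pa_i}(Y_{pa_i}^\top Y_{pa_i})^{-1}Z_{pa_i}^\top$. Since $\mathrm{RSS}_{i,N}-\mathrm{RSS}_{i,n}=u^\top P^{-1}u$, the same Beta law results.

The inequality $-\psi''(u)\ge u^{-2}$ gives $w_i^2\ge\gamma/\{\alpha(\alpha+\gamma)\}$. This yields the bound on $w_i^2$, and also $\alpha w_i\ge1/2$. Since $\psi'(\alpha)\le3/\alpha$, we get $E\eta_i^2=\psi'(\alpha)/w_i^2\le3N/m$. Since $\psi'''\le6(\psi')^2$, we get $E\eta_i^4\le9(E\eta_i^2)^2$, and Minkowski's inequality bounds $E|\eta|^4$.

Finally, for $l\ge2$ the $l$th cumulant of $w_i\xi_i$ is

$$l!\sum_{k\ge0}\int_{\alpha+k}^{\alpha+\gamma+k}u^{-l-1}du\le\frac{l!}2\alpha^{2-l}w_i^2.$$

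Summing the cumulant series gives (6). □

### A.2. Proofs of the propositions

*Proof of Proposition 3.1.* By (3), for a sample of size $k$, node $i$ contributes to $\log(f_\theta/f_0)$ the term $\frac12(\log|\Sigma_{pa_i}|-v_it_i)$, plus an affine combination of $\chi^2$ and $\log\chi^2$ variables with laws free of $\theta$. The mean of the contribution is $\kappa_k(v_i)$ plus a quantity free of $k$. Subtracting the cases $k=N$ and $k=n$ gives $R(\theta,q_0)=r$. It also gives

$$\sup_\theta E_\theta\,|\log\{f_\theta(Z)/q_0\}|^l<\infty\quad\text{for every }l\ge1. \tag{7}$$

It remains to find proper priors with $\mathcal E(\mu)$ arbitrarily small. We adapt the argument of Liang and Barron (2004). Let $\mu$ have density

$$F(\theta)\propto\prod_i e^{-t_i^2/(2B_0^2)}(1+|\beta_i|/B_i)^{-v_i-1}.$$

Draw $\theta\sim\mu$, then $X$, and then $\theta'$ from the flat posterior given $Y$. Jensen's inequality gives

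$$E\log\frac{f_\mu(X)}{f_0(X)}\le E\log F(\theta),\qquad E\log\frac{f_\mu(Y)}{f_0(Y)}\ge E\log F(\theta').$$

The vector $t'-t$ is centred and has a square-integrable law free of $\theta$. Therefore

$$\mathcal E(\mu)\le\frac{E|t'-t|^2}{2B_0^2}+\sum_i(v_i+1)\,E\log\Big(1+\frac{|\beta_i'-\beta_i|}{B_i}\Big). \tag{8}$$

Here $\beta_i'-\beta_i=e^{t_i/2}\Sigma_{pa_i}^{-1/2}u_i$, where $u_i$ has a law free of $\theta$ and $E\log(1+|u_i|)<\infty$. Also $\|\Sigma_{pa_i}^{-1}\|\le\sum_{k<i}e^{-t_k}(1+|\beta_k|^2)$. So $\beta'_i-\beta_i$ has a finite logarithmic moment, and its law involves only $B_0,\dots,B_{i-1}$. Choosing $B_0,B_1,\dots,B_p$ successively large makes (8) arbitrarily small. □

*Proof of Proposition 3.2.* i) For a product prior the risk is $\sum_iR_i$, where $R_i\ge0$ depends only on the parameters of nodes $1,\dots,i$. Apply (8) to node $i$ alone, with the earlier parameters fixed. This gives $\sup_{t_i,\beta_i}R_i\ge r_i$. It therefore suffices to show $\sup R_1>r_1$, which is the case $p=1$.

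When $p=1$, (8) shows that the unnormalized measure $e^{-t^2/(2B_0^2)}dt$ has $\mathcal E=O(1/B_0)$. By monotone convergence, a rule with nonnegative gain has zero gain a.e. If $q_\pi$ were minimax and different from $q_0$, their average would have positive gain everywhere. Hence a minimax $q_\pi$ equals $q_0$, and (S) makes $f_\pi/f_0$ constant. This is impossible, because $f_0$ has infinite integral.

Under a proper DAG-Wishart, the posterior of $e^{-t_1}$ is gamma with fixed shape and rate at least $U_{11}/2$. The predictive density of $Z_1$ is thus uniformly bounded, and $R_1\to\infty$ as $t_1\to-\infty$.

ii) Let $\mu$ be such a prior, and put $\alpha_i=(a_i-2)/2$. For a sample of size $k$, a gamma integral and Taylor's formula give

$$E_\theta\log\frac{f_\mu}{f_0}=\sum_i\Big\{\alpha_i^2\int_0^1(1-u)\,\psi'\Big(\frac{k-v_i}2+u\alpha_i\Big)du-\alpha_it_i\Big\}.$$

This decreases strictly in $k$, so the gain is negative, unless every $\alpha_i$ is zero.

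iii) Equivalent DAGs are joined by a sequence of reversals of covered edges, that is, edges $i\to j$ with $pa_j=pa_i\cup\{i\}$ (Chickering, 1995, Theorem 2). Such a reversal exchanges two in-degrees and multiplies (3) by $S_{i|P}/S_{j|P}$, where $P=pa_i$. Under every positive definite $\Sigma$, the logarithm of this factor has mean $\log(\Sigma_{i|P}/\Sigma_{j|P})$, whatever the sample size.

Let $u_k$ be the vector of log marginal ratios of the mixed DAGs against $\mathcal D$, at sample size $k$. The statistic $X^\top X$ is complete and sufficient in the unrestricted Gaussian model, so $E(u_n\mid X^\top X)=u_N$. With mixture weights $\omega_l$, put $\Phi(u)=\log\sum_l\omega_le^{u_l}$. The excess risk is $E_\theta\Phi(u_n)-E_\theta\Phi(u_N)$, which is nonnegative by Jensen's inequality.

Equality would force the ratio of two of the marginals to coincide at sizes $n$ and $N$. By (S) it would be constant. But multiplying column $i$ by $b>0$ multiplies (3) by $b^{-k+2v_i-\deg(i)}$. Distinct acyclic orientations of one skeleton differ in some $v_i$, since otherwise the reversed edges would contain a directed cycle. So the ratio is not constant. □

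### A.3. The variational construction

Fix a proper prior $\pi$. Let $\Theta_j$ be the closed ball of radius $j$ in $\Theta$.

**Lemma A.2.** *Among measures $\nu\ge0$ on $\Theta_j$ with $|\nu|\le j$, some $\nu_j$ minimizes $\mathcal E(\pi+\nu)$. With $\mu_j=\pi+\nu_j$,*

$$\int g\,G_{\mu_j}\,d\nu_j\le0\quad\text{for every continuous }g\ge0. \tag{9}$$

*If $M=\sup_j|\nu_j|<\infty$, then $\pi$ has a minimax correction of the form (4), with $|\nu|\le M$.*

*Proof.* The feasible set is weakly compact, and weak convergence gives pointwise convergence of marginals. Adding $f_\mu(Y)q_0-f_\mu(X)$ to the integrand in (5) makes it nonnegative without changing the integral. Fatou's lemma then gives lower semicontinuity, so $\nu_j$ exists.

For measures $\mu\ge\pi$ of bounded mass there are positive constants such that

$$c_1e^{-c_2\|X\|^2}\le f_\mu(X)\le c_3\prod_i\mathrm{RSS}_{i,N}^{-N/2},$$

and similarly for $Y$. Hence their gains are uniformly bounded on compact sets. By dominated convergence, a.e. convergence of their marginals implies pointwise convergence of their gains.

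Let $\sigma$ be a signed measure such that $\nu_j+s\sigma$ is feasible for small $s>0$. Write $G^s=G_{\mu_j+s\sigma}$. Then

$$\int G^s\,d\mu_j\le\mathcal E(\mu_j)\le\mathcal E(\mu_j+s\sigma)=\int G^s\,d\mu_j+s\int G^s\,d\sigma.$$

So $\int G^s\,d\sigma\ge0$, and letting $s\downarrow0$ gives $\int G_{\mu_j}d\sigma\ge0$. The choice $\sigma=-g\nu_j$ proves (9). If $|\nu_j|<j$, point masses show that $G_{\mu_j}\ge0$ on $\Theta_j$.

Suppose $M<\infty$. Pass to a subsequence with $\nu_j\to\nu$ vaguely, so that $|\nu|\le M$. For a.e. sample, $f_\theta$ vanishes as $\theta\to\infty$, because all designs have full rank and all residual sums of squares are positive. So the marginals converge, and $G_{\mu_j}\to G_{\pi+\nu}$ pointwise. Thus $G_{\pi+\nu}\ge0$, and $\pi+\nu$ is minimax.

For any minimax $q$ we have $G_q\ge0$. Using (9) with $g=1$,

$$\int G_q\,d\pi\le\int G_q\,d\mu_j\le\int G_{\mu_j}d\mu_j\le\int G_{\mu_j}d\pi.$$

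Since $G_{\mu_j}\le r$, Fatou's lemma yields $\int G_q\,d\pi\le\int G_{\pi+\nu}\,d\pi$. □

### A.4. Nearly least favourable priors are locally flat

The next two lemmas take the place of group invariance. Fix a reference point $\bar\theta$ with covariance $\bar\Sigma$. Let $\varepsilon$ be the $N\times p$ matrix with columns $\varepsilon_i=e^{-\bar t_i/2}(X_i-X_{pa_i}\bar\beta_i)$. Its entries are independent standard normal under $\bar\theta$, and

$$X_{pa_i}=\varepsilon A_i\bar\Sigma_{pa_i}^{1/2}.$$

Here $A_i$ is $p\times v_i$, has orthonormal columns, and vanishes in rows $i,\dots,p$. The collections $A=(A_i)$ with these properties form a compact set.

Reparametrize $\theta$ by $z=(s_i,b_i)_i$, where

$$s_i=e^{(\bar t_i-t_i)/2},\qquad b_i=e^{-t_i/2}\bar\Sigma_{pa_i}^{1/2}(\bar\beta_i-\beta_i).$$

Up to a constant depending only on $\bar\theta$, we have $f_\theta(X)=K_A(\varepsilon,z)\prod_is_i^N$, with

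$$K_A(\varepsilon,z)=\exp\Big\{-\tfrac12\sum_i|s_i\varepsilon_i+\varepsilon A_ib_i|^2\Big\}.$$

We absorb $\prod_is_i^N$ into the prior, and regard the result as a measure on the closed set $H=\prod_i([0,\infty)\times\mathbb R^{v_i})$. The flat prior becomes a multiple of $\sigma_0=\prod_is_i^{N-1-v_i}ds_i\,db_i$, whatever $\bar\theta$ is.

**Lemma A.3.** *Let $A$ be any collection as above. Let $\sigma,\sigma'$ be measures on $H$, with $\sigma'$ carried by $\{\min_i s_i>0\}$. If $\int K_A\,d\sigma=\int K_A\,d\sigma'<\infty$ for a.e. $\varepsilon$, then $\sigma=\sigma'$.*

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Fix $\varepsilon_1,\dots,\varepsilon_{p-1}$ outside a null set, so that $P=\varepsilon A_p$ is fixed and has full rank. Let $K'$ be the product of the first $p-1$ factors of $K_A$.

As a function of $\varepsilon_p$, the integral $\int K_A\,d\sigma$ is a Laplace transform evaluated at $(|\varepsilon_p|^2/2,\,P^\top\varepsilon_p)$. The transformed measure is the image of $K'e^{-|Pb_p|^2/2}\sigma$ under $z\mapsto(s_p^2,s_pb_p)$. Since $N>v_p$, the two transforms are finite and equal on a dense subset of an open set. By convexity and continuity they agree on that open set, so the image measures coincide.

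In particular $\sigma\{s_p=0\}=0$. On $s_p>0$ the pair $(s_p^2,s_pb_p)$ determines $(s_p,b_p)$. Hence, for every compact $B\subset(0,\infty)\times\mathbb R^{v_p}$,

$$\int K'\,1_B(s_p,b_p)\,d\sigma=\int K'\,1_B(s_p,b_p)\,d\sigma'<\infty.$$

The induction hypothesis gives $\sigma(\cdot\times B)=\sigma'(\cdot\times B)$, and the result follows. □

**Lemma A.4.** *Let $\mu_j$ be finite measures and put $\ell=\log(q_{\mu_j}/q_0)$. Let $E$ refer to $\theta\sim\mu_j/|\mu_j|$ and $X\sim f_\theta$. If $E|\ell|\to0$, then $E\,|E(\zeta\mid X)|^2\to0$.*

*Proof.* The law of $\zeta$ is fixed, centred and square-integrable. By truncation, it suffices to prove $E\Delta_j\to0$ for

$$\Delta_j=|E\{h(\zeta_i)\mid X\}-Eh(\zeta_i)|,$$

where $h$ is bounded and continuous. Suppose instead that $E\Delta_j\ge2\gamma>0$ along a subsequence. As $\Delta_j$ is bounded, the set $\{\theta:E_\theta\Delta_j\ge\gamma\}$ has prior probability bounded away from zero.

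Put $F=f_{\mu_j}/f_0$, so that $\ell=\log F(X)-\log F(Y)$. Two samples of size $N$ that differ in one row have at least $n$ rows in common. Let $\tilde X$ be an independent copy of $X$ given $\theta$. Replacing the rows one at a time and using exchangeability,

$$E|\log F(X)-\log F(\tilde X)|\le2N\,E|\ell|\to0.$$

We can therefore choose points $\bar\theta_j$ and constants $c_j>0$ such that $E_{\bar\theta_j}\Delta_j\ge\gamma$, and $F(X)/c_j\to1$ in probability under $\bar\theta_j$.

Use the coordinates centred at $\bar\theta_j$, with collections $A^j$. Let $\sigma_j$ be the measure on $H$ corresponding to $\mu_j$, scaled so that $F/c_j=\int K_{A^j}d\sigma_j/\int K_{A^j}d\sigma_0$. Along a further subsequence, $A^j\to A$ and $F/c_j\to1$ for a.e. $\varepsilon$.

For a.e. $\varepsilon$, all matrices $[\varepsilon_i,\varepsilon A_i]$ have full column rank. Thus, for large $j$,

$$e^{-C'|z|^2}\le K_{A^j}(\varepsilon,z)\le e^{-c'|z|^2},$$

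with positive constants depending on $\varepsilon$. The upper bound gives $\int K_{A^j}d\sigma_0\to\int K_A\,d\sigma_0$, so $\int K_{A^j}d\sigma_j$ has the same limit. The lower bound then shows that the $\sigma_j$ are bounded on compact sets. We may assume $\sigma_j\to\sigma$ vaguely on $H$.

For a.e. $\varepsilon$ the integrals also converge at $\varepsilon/2$, and

$$K_{A^j}(\varepsilon,z)\le e^{-3c'|z|^2/4}K_{A^j}(\varepsilon/2,z).$$

The measures $K_{A^j}\sigma_j$ are therefore tight, and converge weakly to $K_A\sigma$. Comparing total masses, Lemma A.3 gives $\sigma=\sigma_0$.

So for a.e. $\varepsilon$ the posteriors converge weakly to the normalization of $K_A\sigma_0$. Now $\zeta_i$ is a fixed continuous function of $s_i^2$ times the residual sum of squares of $\varepsilon_i$ on $\varepsilon A_i^j$. Under the limiting posterior this product is $\chi^2_{N-v_i}$, which is also its sampling law. Hence $\Delta_j\to0$ for a.e. $\varepsilon$. By bounded convergence this contradicts $E_{\bar\theta_j}\Delta_j\ge\gamma$. □

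### A.5. Proof of Theorem 3.4

By Lemma A.2, existence follows if the masses $|\nu_j|$ are bounded. Suppose that $|\nu_j|\to\infty$ along a subsequence, and use the notation of Lemma A.4.

*Step 1: $\ell$ tends to zero.* Put $\varphi(u)=u-1+e^{-u}\ge0$. Since $E(e^{-\ell}\mid Y)=1$, we have $E\{\varphi(\ell)\mid Y\}=E(\ell\mid Y)$. Also

$$E\ell=\mathcal E(\mu_j)/|\mu_j|\le\mathcal E(\pi)/|\mu_j|\to0,$$

so $\ell\to0$ in probability. The negative part of $\ell$ has bounded moments because $Ee^{-\ell}=1$. For the positive part, write

$$\ell=\log\{q_{\mu_j}/f_\theta(Z)\}+\log\{f_\theta(Z)/q_0\}.$$

The exponential of the first term has mean one, and the second term satisfies (7). Consequently $\ell\to0$ in every $L^l$, $l<\infty$. In particular $E(|\eta|^2|\ell|)\to0$, and Lemma A.4 applies.

Define

$$g(z)=(30p)^2+|z|^2,\qquad W=E\{g(T)\ell\}=E\{g(T)\varphi(\ell)\}.$$

The moment assumption on $\pi$ makes $g(T)$ and $g(x)$ square-integrable for each $j$, so $W$ is finite.

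*Step 2: a lower bound.* Take $h=-pT/g(T)$, so that $|h|\le1/60$ and $g(T)|h|^2\le p^2$. The variational inequality for relative entropy and Lemma A.1 give

$$E(\ell\mid Y)\ge\langle h,E(\xi\mid Y)\rangle-\Lambda(h).$$

Since $\xi$ is independent of $T'$, we have $E\langle T,\xi\rangle=-p$. Multiplying by $g(T)$, taking expectations and using (6),

$$W\ge p^2-\tfrac{15}{29}p^2>12. \tag{10}$$

*Step 3: an upper bound.* By (9) and $G_{\mu_j}\le r$,

$$E\{g(x)\ell\}\le\frac r{|\mu_j|}\int g(x)\,d\pi\to0.$$

Since $g(x)=g(T)+2\langle T,\eta\rangle+|\eta|^2$, it follows that

$$W\le2\,|E(\langle T,\eta\rangle\ell)|+o(1). \tag{11}$$

Let $\delta=1/10$ and $I=1\{|\ell|\le\delta\}$. Then $|\ell|(1-I)\le C_1\varphi(\ell)$ for an absolute $C_1$, and $\ell^2I\le2e^\delta\varphi(\ell)$. We split the expectation in (11) into three parts and apply the Cauchy–Schwarz inequality to each.

First,

$$|E\{\langle T,\eta\rangle\ell(1-I)\}|\le(C_1W)^{1/2}\{E(|\eta|^2|\ell|)\}^{1/2}=o(1)\sqrt W.$$

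Second, $T$ and $\ell$ are functions of $X$, so Lemma A.4 gives

$$|E(\langle T,\zeta\rangle\ell I)|\le(2e^\delta W)^{1/2}\{E|E(\zeta\mid X)|^2\}^{1/2}=o(1)\sqrt W.$$

Third, $I\le e^\delta e^{-\ell}$, and $\xi$ is centred with identity covariance under $q_0(\cdot\mid Y)$. Hence $E\{I\langle T,\xi\rangle^2/g(T)\}\le e^\delta$, and

$$|E(\langle T,\xi\rangle\ell I)|\le e^\delta\sqrt{2W}.$$

Substituting in (11) gives $\limsup W\le8e^{2\delta}<10$. This contradicts (10), and proves existence.

*Step 4: the remaining claims.* Suppose that $\pi^*$ and $\pi^{**}$ are both corrections. The average of their rules is minimax, and has strictly smaller $\pi$-Bayes risk unless the rules agree a.e. So they agree, and (S) gives $f_{\pi^*}(X)=f_{\pi^{**}}(X)$ a.e. Lemma A.3 yields $\pi^*=\pi^{**}$.

The rule $q_{\pi^*}$ is the a.e. unique Bayes rule of a proper prior with finite Bayes risk, and so is admissible.

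Finally, $\pi^c_{\mathcal D}$ satisfies the moment condition by (2). Definition 3.3 involves only the family of sampling distributions and the prior law of $\Sigma$, both of which are common to all DAGs in $[\mathcal D]$. By uniqueness, so is $\pi^*_{\mathcal D}$. □

### A.6. Proof of Theorem 3.5

Let $\pi=\pi^c_{\mathcal D}$, and take $t^0$ to be the prior mean of $t$. Define

$$\rho_0=C_0N/m,\qquad\rho(z)=\rho_0+|z|^2/p,$$

where $C_0\ge3$ is an absolute constant chosen below. The function $\sqrt\rho$ is $p^{-1/2}$-Lipschitz. Since $p\ge\lambda N/m$, taking $C$ large ensures that $p\ge80$ and $26\rho_0\le p/1200$.

*Step 1: a rule with positive gain everywhere.* We use a bounded shrinkage function, in the spirit of Stein (1981). Put

$$\phi_i(z)=\frac{z_i}{80\rho(z)+z_i^2},\qquad q=q_0\exp\{-\langle\phi(T),\xi\rangle-\Lambda(-\phi(T))\}.$$

By Lemma A.1, $q$ is a density in $Z$. We claim that

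$$G_q(\theta)\ge\frac p{400\,\rho(x)}. \tag{12}$$

As $|\phi_i|\le1/4$, (6) gives $G_q(\theta)\ge-E_\theta\langle\phi(T),\xi\rangle-E_\theta|\phi(T)|^2$. Let $\mathbf e_i$ be the $i$th unit vector. The vector $T+\xi_i\mathbf e_i$ is independent of $\xi_i$, so

$$-E_\theta\{\phi_i(T)\xi_i\}=E_\theta\Big\{\xi_i^2\int_0^1\partial_i\phi_i(T+u\xi_i\mathbf e_i)\,du\Big\}.$$

Differentiation, with $p\ge80$, gives

$$\partial_i\phi_i(z)\ge\frac1{80\rho(z)}-\frac{5z_i^2}{\{80\rho(z)\}^2}.$$

Put $\omega=1+|\xi|/\sqrt{p\rho_0}$. Each point $z=T+u\xi_i\mathbf e_i$ satisfies $|z-T'|\le|\xi|$. Therefore

$$\omega^{-2}\le\rho(z)/\rho(T')\le\omega^2,\qquad z_i^2\le2T_i'^2+2\xi_i^2.$$

By (6), each moment of $\xi_i$ is bounded by an absolute constant. We can thus fix $C_0$ so large that, for all $i$,

$$E(\xi_i^2\omega^{-2})\ge\tfrac34,\quad E(\xi_i^2\omega^4)\le2,\quad E(\xi_i^4\omega^4)\le2\rho_0,\quad E\omega^2\le2.$$

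Using the independence of $\xi$ and $T'$, and $|T'|^2+p\rho_0=p\rho(T')$, we obtain

$$-E_\theta\langle\phi(T),\xi\rangle\ge\Big(\frac3{320}-\frac{20}{6400}\Big)E_\theta\frac p{\rho(T')}=\frac1{160}E_\theta\frac p{\rho(T')}.$$

Similarly,

$$E_\theta|\phi(T)|^2\le E_\theta\frac p{6400\rho(T)}\le\frac1{3200}E_\theta\frac p{\rho(T')}.$$

Finally, $E_\theta\rho(T')=\rho(x)+E|\zeta|^2/p\le2\rho(x)$. Jensen's inequality now gives (12).

*Step 2: bounding the added mass.* Write $\nu=\nu_j$ and $\mu=\mu_j$, and assume $\nu\ne0$. Let $\sigma=\rho(x)\nu$ and $F=f_\sigma/f_\mu$. By (12) and (9),

$$\frac{p|\nu|}{400}\le\mathcal E(\sigma)\le\mathcal E(\sigma)-\int G_\mu\,d\sigma=\int f_\sigma(X)\log\frac{F(X)}{F(Y)}\,dX. \tag{13}$$

Since $f_\mu\ge f_\nu$, the log-sum inequality gives

$$\int f_\sigma(X)\log F(X)\,dX\le\int\rho(x)\log\rho(x)\,d\nu.$$

For the denominator in (13), use $-\log F(Y)\le-\log Q+Q/F(Y)-1$, with

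$$Q=Q(Y)=\rho(T)\exp\Big\{-\frac p{4800\,\rho(T)}\Big\}.$$

Writing $E_\pi$ for the prior predictive expectation, we arrive at

$$\frac{p|\nu|}{400}\le\int E_\theta\Big\{\rho(x)\log\frac{\rho(x)}Q-\rho(x)+Q\Big\}d\nu+E_\pi Q. \tag{14}$$

Let $u=|\eta|/\sqrt p$. Lemma A.1 gives $Eu^2\le\rho_0$ and $Eu^4\le9\rho_0^2$. Using $Q\le\rho(T)$ and $|\sqrt{\rho(x)}-\sqrt{\rho(T)}|\le u$, the expression in braces is at most

$$\frac{\{\rho(x)-\rho(T)\}^2}{\rho(T)}+\frac p{4800}\frac{\rho(x)}{\rho(T)}\le8u^2+\frac{2u^4}{\rho_0}+\frac p{4800}\Big(2+\frac{2u^2}{\rho_0}\Big).$$

Its expectation is at most $26\rho_0+p/1200\le p/600$. Hence (14) yields, for every $j$,

$$|\nu_j|\le1200\,E_\pi\big(Ve^{-1/(4800V)}\big),\qquad V=\rho(T)/p. \tag{15}$$

*Step 3: the DAG-Wishart tail.* Put $J=p^{-1}\sum_i(\tau_{i,n}-t_i^0)^2$. The lower bound on $w_i^2$ gives $V\le(C_0+J)/\lambda$.

By (2), each $\tau_{i,n}-t_i^0$ is a difference of two independent centred $\log\chi^2$ variables, each with at least one degree of freedom. So $E_\pi\cosh\{(\tau_{i,n}-t_i^0)/4\}$ is bounded by an absolute constant. The function $s\mapsto\cosh(\sqrt s/4)$ is convex, so $E_\pi\cosh(\sqrt J/4)$ obeys the same bound.

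On $\{J\le\lambda^{2/3}\}$ we have $V\le(C_0+1)\lambda^{-1/3}$. On the complement we bound the integrand of (15) by $V$ and use the exponential moment of $\sqrt J$. Both contributions are at most $C_2\exp(-c_2\lambda^{1/3})$, with absolute constants. Taking $c=c_2/2$ and enlarging $C$, we get $\sup_j|\nu_j|\le\exp(-c\lambda^{1/3})$. Lemma A.2 completes the proof. □
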